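# Permanent errors of recursive kernel density estimators for time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymptotic normality describes the error of a recursive kernel density estimator at one point, over many samples. We describe it at all points, along one strongly mixing sample. For bandwidths $n^{-\gamma/d}$ and weights $n^{-\nu}$, the logarithmic limit laws of the standardized error fill exactly a closed Fisher information ball around the normal law. Its size is $m=2\gamma/(1+\gamma-2\nu)$, and we compute the Hausdorff dimension of the set where each law occurs. The largest standardized error that persists forever at some point is the largest zero of the Hermite function of order $m$. With the variance-optimal weights and $\gamma\geqslant2/3$, the undersmoothed 95% confidence interval therefore misses the density for all large $n$ on a dense set of positive dimension. This never happens for the Parzen-Rosenblatt estimator.

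**Keywords:** almost sure central limit theorem; Fisher information; Hausdorff dimension; recursive kernel estimators; strong mixing.

## 1 Introduction

A recursive density estimator is designed to be watched while the data arrive. Each observation is smoothed once, with the bandwidth in force at its arrival, and is never revisited. Estimators of this kind were proposed in [21], [6] and [20], and were gathered into one weighted family in [10].

Their behaviour at a fixed point is well understood. For independent data, [16] gives the bias, the variance, a central limit theorem and a law of the iterated logarithm. For strongly mixing data, asymptotic normality is proved in [15], [2] and [1]. Suitable weights make the variance smaller than that of the Parzen-Rosenblatt estimator with the same bandwidth. For this reason [16] recommends them for confidence intervals, and Aboubacar and El Machkouri [1] observe that the variance can be halved or better under dependence.

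The gain is obtained by giving more weight to old observations, so old errors fade more slowly. This suggests a question. *Does the estimator recover from its errors everywhere, or are there points at which it stays wrong forever?* More generally, which distributions can its standardized error display along a single stream? Results at a fixed point cannot decide this, because the relevant points depend on the sample.

We answer both questions. First, we determine all the limit distributions and the dimension of the set of points carrying each one. Second, we find the exact size of the largest permanent error. When the variance-optimal weights divide the variance by an integer $k\geqslant2$, it is the largest zero of the Hermite polynomial of degree $2k-2$, in units of the standard deviation. Third, we prove that the permanent error of the Parzen-Rosenblatt estimator is less than one standard deviation. To our knowledge, these results are new even for independent observations.

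The closest earlier work concerns other objects. Logarithmic averages of normalized sums satisfy the almost sure central limit theorem of [4] and [19], whose large deviations [14] are governed by the rate function of [8]. Ornstein-Uhlenbeck eigenvalues determine the slow points of Brownian motion ([5], [9], [17]), and our Theorem 2 is modelled on those results. Slow points of fractional Brownian motion are studied in [13], and fast points of empirical increments in [7]. In the proofs, the use of slowly changing targets to reach the boundary of a spectrum follows [3], and the use of percolation to bound a dimension goes back to [11]. Our field is neither Gaussian nor Markovian and has no independent branches. We connect it to these ideas by Lindeberg's method, which is also the tool of [1].

Section 2 contains the model and the results, and Section 3 works out an example. The auxiliary estimates are proved in Section 4 and the main results in Section 5.

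## 2 Asymptotic results

### 2.1 Presentation of the model

Let $(X_i)_{i\geqslant1}$ be $\mathbb R^d$-valued random vectors with a common density $f$, and put $\mathcal D=\{f>0\}$. Stationarity is not required. We use Rosenblatt's coefficient
$$\alpha(k)=\sup_n\ \sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\sigma(X_i,i\leqslant n),\ B\in\sigma(X_i,i\geqslant n+k)\}.$$
The Hall-Patil and Parzen-Rosenblatt estimators are
$$f_n^{HP}(x)=\frac1{\sum_{i\leqslant n}w_i}\sum_{i=1}^n\frac{w_i}{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big),\qquad f_n^{PR}(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
As in Proposition 2 of [1], we take $h_n^d=n^{-\gamma}$ and $w_n=n^{-\nu}$. The choice $\nu=0$ is that of [21]. The choice $\nu=\gamma$ is that of [6] and minimizes the asymptotic variance. Set
$$\rho=1+\gamma-2\nu,\qquad m=\frac{2\gamma}\rho,\qquad R=\int K^2,\qquad\sigma_x^2=\frac{(1-\nu)^2}{\rho}Rf(x).$$
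For $x\in\mathcal D$, the standardized errors are
$$T_n(x)=\frac{\sqrt{nh_n^d}}{\sigma_x}\big(f_n^{HP}(x)-\mathbb Ef_n^{HP}(x)\big),\qquad T_n^{PR}(x)=\sqrt{\frac{nh_n^d}{Rf(x)}}\big(f_n^{PR}(x)-\mathbb Ef_n^{PR}(x)\big).$$
Since $T_n(x)$ evolves on the time scale $\log n$, we record its distribution along the stream by
$$\Lambda_N(x)=\Big(\sum_{n\leqslant N}\frac1n\Big)^{-1}\sum_{n\leqslant N}\frac1n\,\delta_{T_n(x)}.$$
For a probability measure $\mu$ on $\mathbb R$ and $-\infty\leqslant b<c\leqslant\infty$, we study the random sets
$$E(\mu)=\{x\in\mathcal D:\Lambda_N(x)\to\mu\text{ weakly}\},$$
$$E(b,c)=\{x\in\mathcal D:b\leqslant\liminf_nT_n(x),\ \limsup_nT_n(x)\leqslant c\}.$$

### 2.2 Assumptions and theoretical results

The following conditions are in force throughout.

**(H1)** $0<\gamma<1$ and $\nu<(1+\gamma)/2$.

**(H2)** $\int K=1$, $K$ is of class $C^{d+1}$, and its derivatives of orders $0$ to $d+1$ decay exponentially at infinity.

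**(H3)** $f$ is Lipschitz (hence bounded), and the pairs $(X_i,X_k)$, $i\neq k$, have uniformly bounded densities.

**(H4)** $\alpha(k)=O(k^{-a})$ for some $a>\max\{2,(1+3\gamma)/(1-\gamma)\}$.

For $\gamma=d/(d+4)$, (H4) reads $a>d+1$. Conditions (H2) and (H4) ask more than their counterparts in [1], where the mixing coefficient involves only one future observation. We do not claim that (H4) is optimal.

Let $\Gamma=\mathcal N(0,1)$. If $\mu=g^2\Gamma$ with $g\geqslant0$ locally absolutely continuous, put
$$\mathcal I(\mu)=\int(g')^2\,d\Gamma .$$
Otherwise put $\mathcal I(\mu)=\infty$. Thus $4\mathcal I$ is the Fisher information relative to $\Gamma$. We write $\dim$ for Hausdorff dimension.

**Theorem 1.** *Almost surely, the following statements hold.*

*(i) For every $x\in\mathcal D$, the sequence $(\Lambda_N(x))$ is tight and each of its limit points $\mu$ satisfies $\mathcal I(\mu)\leqslant m$. For Lebesgue-almost every $x\in\mathcal D$, it converges to $\Gamma$.*

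*(ii) For every $\mu$ with $\mathcal I(\mu)\leqslant m$, the set $E(\mu)$ is dense in $\mathcal D$ and*
$$\dim E(\mu)=d\Big(1-\frac{\mathcal I(\mu)}m\Big).$$

One null set serves for all $\mu$, and the laws with $\mathcal I(\mu)=m$ do occur. The answer depends neither on $f$, nor on $K$, nor on the dependence structure.

Let $\mathcal Lg(z)=g''(z)-zg'(z)$, and let
$$\lambda(b,c)=\min\{\mathcal I(\mu):\mu([b,c])=1\}$$
be the first Dirichlet eigenvalue of $-\mathcal L$ on $(b,c)$. We recall from Sturm-Liouville theory that the minimum is attained, that it decreases strictly when the interval is enlarged, and that it is the only eigenvalue with a positive eigenfunction. Hence, for $\theta>0$,
$$\lambda(z_\theta,\infty)=\lambda(-c_\theta,c_\theta)=\theta .$$
Here $z_\theta$ is the largest zero of the Hermite function $e^{z^2/4}D_\theta(z)$, with $D_\theta$ the parabolic cylinder function, and $c_\theta$ is the smallest positive zero of Kummer's function $M(-\theta/2,1/2,z^2/2)$. For integer $\theta$ the Hermite function is the Hermite polynomial, so $z_1=0$ and $z_2=1$.

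**Theorem 2.** *Almost surely, for all $-\infty\leqslant b<c\leqslant\infty$, the set $E(b,c)$ is empty if $\lambda(b,c)>m$. Otherwise it is dense in $\mathcal D$ and has dimension $d(1-\lambda(b,c)/m)$. In particular,*
$$\max_{x\in\mathcal D}\ \liminf_{n\to\infty}T_n(x)=z_m\qquad\text{and}\qquad\min_{x\in\mathcal D}\ \limsup_{n\to\infty}|T_n(x)|=c_m .$$

If $\gamma+2\nu<1$, which includes the case $\nu=0$, the error changes sign infinitely often at every point. If $\gamma+2\nu>1$, there are points where it is eventually positive. A point with $\liminf T_n(x)\geqslant1$ exists if and only if $\nu\geqslant1/2$, whatever the bandwidth and the dimension. The nonrecursive estimator has no such point.

**Theorem 3.** *Almost surely, for every $x\in\mathcal D$,*
$$\liminf_nT_n^{PR}(x)\leqslant z_{2\gamma},\qquad\limsup_nT_n^{PR}(x)\geqslant-z_{2\gamma},\qquad\liminf_n|T_n^{PR}(x)|\leqslant\max\{z_{2\gamma},0\}<1 .$$

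For $q>0$, consider the confidence interval $f_n^{HP}(x)\pm q\hat\sigma_x/\sqrt{nh_n^d}$, where $\hat\sigma_x$ is $\sigma_x$ with $|f_n^{HP}(x)|$ in place of $f(x)$. Let $\mathcal M_q$ be the set of $x\in\mathcal D$ at which it misses $f(x)$ for all large $n$.

**Corollary 1.** *Assume also that $f$ has bounded second derivatives, that $\int uK(u)du=0$ and that $\gamma>d/(d+4)$. Almost surely, $\mathcal M_q$ is empty for $q>z_m$, while for $q<z_m$ it is dense in $\mathcal D$ and*
$$\dim\mathcal M_q=d\big(1-\lambda(q,\infty)/m\big)>0 .$$
*The corresponding set for $f_n^{PR}$ is empty for every $q\geqslant1$.*

The corollary does not decide the case $q=z_m$.

## 3 A toy example

Consider the stationary Gaussian autoregression $X_t=X_{t-1}/\sqrt2+\varepsilon_t$ and the Gaussian kernel, as in [1]. Conditions (H2)-(H4) hold for every $\gamma$. The values below are computed from the theorems, not simulated.

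We have $4\mathcal I(\mathcal N(u,s^2))=u^2+(s-1/s)^2$. The choice $w_n=h_n=n^{-1/5}$ made in [1] gives $m=1/2$. So $\mathcal N(u,1)$ is the limit law at some point if and only if $u^2\leqslant2$, and these points form a set of dimension $1-u^2/2$. Table 1 shows the effect of a stronger variance reduction.

| $\gamma=\nu$ | $1/3$ | $1/2$ | $3/5$ | $2/3$ |
|---|---|---|---|---|
| variance relative to $f_n^{PR}$ | $2/3$ | $1/2$ | $2/5$ | $1/3$ |
| $m$ | $1$ | $2$ | $3$ | $4$ |
| $\max_x\liminf_nT_n(x)$ | $0$ | $1$ | $\sqrt3$ | $\sqrt{3+\sqrt6}$ |
| $\dim E(0,\infty)$ | $0$ | $1/2$ | $2/3$ | $3/4$ |

*Table 1: Variance reduction and permanent error for $d=1$.*

Since $\sqrt{3+\sqrt6}>1.96$, the 95% interval fails forever at some points when $\gamma=\nu\geqslant2/3$. In dimension $d\geqslant8$, every undersmoothing exponent $\gamma>d/(d+4)$ lies in this range.

## 4 Preliminary lemmas

We write $A\lesssim B$ when $A\leqslant CB$ for a constant $C$, which may be random in almost sure statements. We put $\xi^\circ=\xi-\mathbb E\xi$. We shall often use the classical bound $|\mathrm{Cov}(\xi,\zeta)|\leqslant4\alpha(k)\|\xi\|_\infty\|\zeta\|_\infty$ for functions of a past and a future at distance $k$.

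By (H4), we can fix $\delta>0$ such that
$$22\delta<\gamma\min\{1-2/a,\,1/d\},\qquad(a+1)\Big(\frac{1-\gamma}2-36\delta\Big)\geqslant1+\gamma+2\delta.\tag{4.1}$$
An *$n$-array* is a family $y=(y_1,\dots,y_n)$ of Borel functions on $\mathbb R^d$ with
$$\|y_i\|_\infty\leqslant n^{-(1-\gamma)/2+\delta},\qquad\int|y_i|\leqslant n^{-(1+\gamma)/2+\delta}.$$
We write
$$Z_k(y)=\sum_{i\leqslant k}y_i(X_i)^\circ,\qquad Z^*(y)=\max_{k\leqslant n}|Z_k(y)|,\qquad\langle y,y'\rangle=\sum_i\int y_iy_i'f .$$
The summands of $Z_k(y)$ are bounded by $M=2n^{-(1-\gamma)/2+\delta}$, and $\mathbb Ey_i(X_i)^2\lesssim n^{-1+2\delta}$.

**Lemma 1.** *For all $n$-arrays $y$ and $y'$,*
$$\sum_{i\neq k}|\mathrm{Cov}(y_i(X_i),y_k'(X_k))|+\sum_i|\mathbb Ey_i(X_i)\,\mathbb Ey_i'(X_i)|\lesssim n^{-20\delta}.$$

*Proof of Lemma 1.* By (H3), every term is $\lesssim n^{-1-\gamma+2\delta}$. By mixing, each covariance is also $\lesssim n^{-1+\gamma+2\delta}|i-k|^{-a}$. Splitting at $|i-k|=n^{2\gamma/a}$ gives the bound $n^{2\delta-\gamma(1-2/a)}$, and (4.1) applies. □

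From now on, $Q$ is a closed cube contained in $\mathcal D$.

**Lemma 2.** *Let $H$ be $K$ or one of its first partial derivatives. Let $I\subset\{1,\dots,n\}$ with $|I|\geqslant n^{1-\delta}$, let $n^{-\gamma}\leqslant h^d\leqslant n^{-\gamma+\delta}$, and let $h\leqslant h_i'\leqslant2h$ and $|v_i|\leqslant1$. Outside an event of probability $O(n^{-\delta})$,*
$$\sup_{x\in Q}\ \max_k\Big|\sum_{i\in I,\,i\leqslant k}v_iH\Big(\frac{x-X_i}{h_i'}\Big)^\circ\Big|\lesssim\sqrt{|I|h^d}\,\log n .$$

*Proof of Lemma 2.* We use the following consequence of Theorem 6.1 in [18]. Let $\xi_i$ be centered functions of $X_i$ bounded by $M$, and let $v\geqslant\sum_{i,k\leqslant n}|\mathrm{Cov}(\xi_i,\xi_k)|$. For an integer $q\geqslant1$ and $t\geqslant qM$,
$$\mathbb P\Big(\max_{k\leqslant n}\Big|\sum_{i\leqslant k}\xi_i\Big|\geqslant4t\Big)\leqslant4\Big(1+\frac{tqM}v\Big)^{-t/(2qM)}+\frac{4nM\alpha(q)}t .$$
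Let $y$ be an $n$-array with $\langle y,y\rangle\leqslant1$. For large $n$, Lemma 1 allows $v=2$. Take $q=\lfloor1/M\rfloor$, so that $nM\alpha(q)\lesssim n^{-\gamma-2\delta}$ by (4.1). Since $Z^*(y)\leqslant n$, integration in $t$ gives
$$\mathbb E(Z^*(y)-\log n)_+\lesssim n^{-\gamma-\delta}.\tag{4.2}$$

Put $y_i^x=c_0(|I|h^d)^{-1/2}v_iH((x-\cdot)/h_i')$ for $i\in I$, and $y_i^x=0$ otherwise. If the constant $c_0$ is small, (4.2) applies to $h^{|\iota|}\partial_x^\iota y^x$ for every $x$ and every $\iota\in\{0,1\}^d$. On a cube $C$ of side $h$, the fundamental theorem of calculus in each coordinate gives
$$\sup_C|\phi|\leqslant\sum_\iota h^{|\iota|-d}\int_C|\partial^\iota\phi| .$$
Hence $\mathbb E(\sup_{x\in C}Z^*(y^x)-2^d\log n)_+\lesssim n^{-\gamma-\delta}$. We apply Markov's inequality and cover $Q$ by $O(n^\gamma)$ such cubes. □

A *test function* is a function of vectors, or of bounded paths, which is bounded by $1$ and $1$-Lipschitz for the supremum norm.

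**Lemma 3.** *Let $y^1,\dots,y^p$ be $n$-arrays with $p\leqslant n^\delta$, and let $Z=(Z_n(y^k))_{k\leqslant p}$. Let $G$ be a centered Gaussian vector with $|\mathbb EG_kG_l-\langle y^k,y^l\rangle|\lesssim n^{-20\delta}$. Then $|\mathbb EF(Z)-\mathbb EF(G)|\lesssim n^{-\delta}$, uniformly over test functions $F$.*

*Proof of Lemma 3.* Convolution with $\mathcal N(0,n^{-4\delta}\mathrm{Id})$ changes $F$ by at most $n^{-\delta}$. We may thus assume that its partial derivatives of order at most three are $O(n^{6\delta})$.

Cut $\{1,\dots,n\}$ into alternating blocks and gaps of lengths $\ell=\lfloor n^{-13\delta}/M\rfloor$ and $\ell'=\lfloor n^{-22\delta}\ell\rfloor$. Let $\xi_r$ be the contribution of block $r$ to $Z$, so that $\|\xi_r\|_\infty\leqslant n^{-13\delta}$. The gaps contain at most $n^{1-22\delta}$ indices. By Lemma 1, deleting them changes $\mathbb EF(Z)$ by $O(\sqrt p\,n^{-10\delta})$, and $\sum_r\mathrm{Cov}(\xi_r)$ differs entrywise from $\mathrm{Cov}(G)$ by $O(n^{-20\delta})$.

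Let $\zeta_r$ be independent centered Gaussian vectors, independent of the data, with $\mathrm{Cov}(\zeta_r)=\mathrm{Cov}(\xi_r)$. Gaussian interpolation gives $|\mathbb EF(\sum\zeta_r)-\mathbb EF(G)|\lesssim p^2n^{6\delta-20\delta}$.

Now exchange $\xi_r$ for $\zeta_r$, one $r$ at a time, expanding $F$ at $V_r=\sum_{i<r}\xi_i+\sum_{i>r}\zeta_i$. The terms of orders one and two are covariances between a derivative of $F$ at $V_r$ and a monomial in $\xi_r$. By (4.1), their sum is
$$\lesssim p^2n^{6\delta}(n/\ell)\,\alpha(\ell')\lesssim n^{8\delta-\gamma}\leqslant n^{-\delta}.$$
The third absolute moment of a coordinate of $\xi_r$ or $\zeta_r$ is at most $2n^{-13\delta}$ times its variance. The remainders therefore sum to $O(p^3n^{6\delta-13\delta+2\delta})=O(n^{-2\delta})$. □

Let $U$ be the Ornstein-Uhlenbeck process with generator $\mathcal L$ and $U_0=0$. The next two lemmas are the parts of the Donsker-Varadhan theory [8] that we need. Put
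$$V_\psi(z)=z\psi(z)-\psi'(z)-\psi(z)^2,\qquad V^{(l)}(z)=\min\{z^2/4,l\}-1/2 .$$

**Lemma 4.** *We have $\mathcal I(\mu)=\sup_{\psi\in C_c^\infty}\int V_\psi\,d\mu$, so $\mathcal I$ is convex. If $V=V_\psi$ with $\psi\in C_c^\infty$, or $V=V^{(l)}$, then*
$$\sup_L\ \mathbb E\exp\int_0^LV(U_s)\,ds<\infty .$$

*Proof of Lemma 4.* If $\mu=g^2\Gamma$ and $\mathcal I(\mu)<\infty$, then $\int V_\psi d\mu=\int(2\psi gg'-\psi^2g^2)d\Gamma\leqslant\mathcal I(\mu)$.

Conversely, suppose that the supremum equals $\theta<\infty$. Rescaling $\psi$ gives $|\int(z\psi-\psi')d\mu|^2\leqslant4\theta\int\psi^2d\mu$. By the Riesz theorem, $\mu'=(\phi-z)\mu$ in the sense of distributions, with $\int\phi^2d\mu\leqslant4\theta$. So $d\mu/d\Gamma$ exists and is locally absolutely continuous, and its square root satisfies $g'=\phi g/2$. Thus $\mathcal I(\mu)\leqslant\theta$.

If $\Psi'=\psi$ and $\Psi(0)=0$, Itô's formula shows that $\exp(\Psi(U_L)+\int_0^LV_\psi(U_s)ds)$ is a positive local martingale. Its expectation is at most $1$. For $\psi\in C_c^\infty$, the function $\Psi$ is bounded. For $\psi(z)=z/2$, we have $\Psi\geqslant0$ and $V_\psi\geqslant V^{(l)}$. □

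Let $\mathcal H$ be the countable family of functions $(z-b)(c-z)P(z)\mathbf 1_{[b,c]}(z)$, normalized in $L^2(\Gamma)$, where $b<c$ are rational and $P$ is a rational polynomial that is positive on $[b,c]$. A *target* is a triple $\mathbf t=(g,u,\epsilon)$ with $g\in\mathcal H$, $u$ rational, $g(u)>0$, and $\epsilon\in(0,1]$ rational.

Let $\mathsf d$ be the bounded Lipschitz distance between laws. For a path $y$ on $[0,L]$, put $\hat y(s)=ue^{-s}+y(s)$ and
$$\Delta(y)=\max\Big\{\sup_s\mathrm{dist}(\hat y(s),\operatorname{supp}g),\ \ |\hat y(L)-u|,\ \ \mathsf d\Big(\frac1L\int_0^L\delta_{\hat y(s)}ds,\ g^2\Gamma\Big)\Big\}.$$
Then $F_{\mathbf t,L}=(\epsilon-\Delta)_+$ is a test function.

**Lemma 5.** *(i) For every target, $\liminf_{L\to\infty}L^{-1}\log\mathbb EF_{\mathbf t,L}(U)\geqslant-\mathcal I(g^2\Gamma)$.*

*(ii) Let $\mathcal I(\mu)<\infty$, $\mu([b,c])=1$ and $b<u<c$. There are $g_l\in\mathcal H$, supported in $[b,c]$ and positive at $u$, such that $g_l^2\Gamma\to\mu$ and $\mathcal I(g_l^2\Gamma)\to\mathcal I(\mu)$.*

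*Proof of Lemma 5.* (i) Let $\tilde U$ be the diffusion on $\{g>0\}$ with generator $\mathcal L+2(g'/g)\partial$, started at $u$. Its scale density $e^{z^2/2}g^{-2}$ is not integrable at either endpoint, and its speed measure is proportional to $g^2\Gamma$. It is therefore positive recurrent. The ergodic theorem holds for $g^2\Gamma$-integrable functions, and the law of $\tilde U_L$ tends to $g^2\Gamma$ ([12], Chapter 23). Consequently $\liminf_L\mathbb P(A_L)>0$, where $A_L=\{\Delta(\tilde U-ue^{-\cdot})\leqslant\epsilon/2\}$. By Girsanov's theorem,
$$\mathbb P(\Delta(U)\leqslant\epsilon/2)\geqslant\mathbb E\Big[\mathbf 1_{A_L}\frac{g(u)}{g(\tilde U_L)}\exp\int_0^L\frac{\mathcal Lg}g(\tilde U_s)\,ds\Big].$$
The function $g$ is bounded, and the integral divided by $L$ tends almost surely to $\int g\mathcal Lg\,d\Gamma=-\mathcal I(g^2\Gamma)$. This proves (i).

(ii) By truncation and mollification, $(d\mu/d\Gamma)^{1/2}$ is a limit in $H^1(\Gamma)$ of nonnegative functions $\phi\in C_c^\infty(b,c)$. Choose rationals with $\operatorname{supp}\phi\cup\{u\}\subset(b',c')\subset(b,c)$. It remains to approximate $\phi(z)/((z-b')(c'-z))$ in $C^1[b',c']$ by positive rational polynomials, and to normalize. □

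We now change time and cut the stream into blocks. Put
$$S_n(x)=\sum_{i\leqslant n}i^{\gamma-\nu}K\Big(\frac{x-X_i}{h_i}\Big)^\circ,\qquad\kappa(x)=\sqrt{\frac\rho{Rf(x)}},$$
$$n(t)=\lfloor e^{2t/\rho}\rfloor,\qquad\tau(t,x)=\kappa(x)e^{-t}S_{n(t)}(x).$$
Note that $h_{n(t)}^{-d}\sim e^{mt}$, which is the origin of the constant $m$.

Block $j$ is the time interval $[j^2,(j+1)^2]$, of length $L_j=2j+1$. Divide it into $p_j=\lceil e^{j^{3/2}}\rceil$ steps of length $\eta_j=L_j/p_j$, and write
$$s_k=k\eta_j,\qquad n_{j,k}=n(j^2+s_k),\qquad N_j=n((j+1)^2),\qquad\varepsilon_j=e^{-j^{4/3}}.$$
All the $n_{j,k}$ and their successive differences are $N_j^{1-o(1)}$, and $p_j=N_j^{o(1)}$.

Let $\mathcal B_j=\sigma(X_i,\ n_{j,1}<i\leqslant N_j)$. Suppose that $\xi$ depends on $(X_i)_{i\leqslant N_{j-1}}$ and that $\zeta$ is $\mathcal B_j$-measurable. Since $a>2$,
$$|\mathrm{Cov}(\xi,\zeta)|\lesssim N_j^{-2}\|\xi\|_\infty\|\zeta\|_\infty\lesssim e^{-2mj^2/\gamma}\|\xi\|_\infty\|\zeta\|_\infty.\tag{4.3}$$
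Define a $\mathcal B_j$-measurable path on $[0,L_j]$ by $Y_j(0,x)=0$ and
$$Y_j(s,x)=\kappa(x)e^{-j^2-s_k}\big(S_{n_{j,k}}(x)-S_{n_{j,1}}(x)\big),\qquad s_{k-1}<s\leqslant s_k .$$

Finally, let $\mathcal Q_j$ be the coarsest dyadic subdivision of $Q$ into closed cubes of side $r_j\leqslant j^{-3}h_{N_j}$. Then
$$|\mathcal Q_j|\asymp r_j^{-d}=e^{mj^2+O(j)},\qquad(r_j/r_{j+1})^d\asymp e^{2mj}.\tag{4.4}$$
The centre of a cube $C$ is denoted by $x_C$. For each $x\in Q$, we fix nested cubes $C_j(x)\in\mathcal Q_j$ containing $x$.

**Lemma 6.** *Almost surely, $\tau(t,x)=O(t)$ and $T_{n(t)}(x)-\tau(t,x)\to0$, uniformly on $Q$. Moreover, uniformly in $C\in\mathcal Q_j$, $x\in C$ and $0\leqslant s\leqslant L_j$,*
$$\tau(j^2+s,x)=e^{-s}\tau(j^2,x)+Y_j(s,x_C)+O(1/j).\tag{4.5}$$

*Proof of Lemma 6.* Apply Lemma 2 to the index sets $(2^{k-1},2^k]$, use the Borel-Cantelli lemma, and sum over $k$. Since $\rho>0$, we obtain
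$$\sup_Q\big(|S_n|+h_n\|\nabla S_n\|\big)\lesssim n^{\rho/2}\log n.\tag{4.6}$$
Also, $T_n=\kappa n^{-\rho/2}S_n\,(1+O(n^{-\min\{1,1-\nu\}}))$. The first two assertions follow.

Next apply Lemma 2 with $n=N_j$ and $I=(n_{j,k-1},n_{j,k}]$. As $\sum_jp_jN_j^{-\delta}<\infty$, almost surely
$$\sup_Q\ \max_{i\in I}|S_i-S_{n_{j,k-1}}|\lesssim j^2\sqrt{\eta_j}\,e^{j^2+s_k}$$
for all $j$ and $k$. This gives (4.5) with $Y_j(s,x)$ in place of $Y_j(s,x_C)$. Since $\kappa$ is Lipschitz on $Q$, (4.6) bounds the difference between the two by $O(j^2r_j/h_{N_j})=O(1/j)$. □

The set $\{t:n(t)=n\}$ has length asymptotic to $\rho/(2n)$. So Lemma 6 implies that, for all $x\in Q$,
$$\max_{N_{j-1}<N\leqslant N_j}\mathsf d\Big(\Lambda_N(x),\ \frac1{j^2}\int_0^{j^2}\delta_{\tau(t,x)}\,dt\Big)\longrightarrow0.\tag{4.7}$$

**Lemma 7.** *Uniformly over test functions $F$ of paths on $[0,L_j]$ and over $x,x'\in Q$,*
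$$\mathbb EF(Y_j(\cdot,x))=\mathbb EF(U)+O(\varepsilon_j),$$
*and, if $\|x-x'\|\geqslant j^3h_{N_{j-1}}$,*
$$\mathbb E\big[F(Y_j(\cdot,x))F(Y_j(\cdot,x'))\big]=(\mathbb EF(U))^2+O(\varepsilon_j).$$

*Proof of Lemma 7.* For large $j$, we have $Y_j(s_k,x)=Z_{N_j}(y^{k,x})$ for an $N_j$-array $y^{k,x}$. Since $f$ is Lipschitz, for $k\leqslant l$,
$$\begin{aligned}\langle y^{k,x},y^{l,x}\rangle&=e^{-2j^2-s_k-s_l}\sum_{n_{j,1}<i\leqslant n_{j,k}}\rho\,i^{\rho-1}(1+O(h_i))\\&=e^{-s_k-s_l}(e^{2s_k}-e^{2s_1})+O(N_j^{-20\delta}).\end{aligned}$$
The main term is the covariance of the variables $G_k=U_{s_k}-e^{s_1-s_k}U_{s_1}$. For separated $x$ and $x'$, (H2) gives $|\langle y^{k,x},y^{l,x'}\rangle|\lesssim e^{-c_1j^3}$ with $c_1>0$. Lemma 3 therefore compares the vectors at $x$ and $x'$ with independent copies of $G$, with error $O(N_j^{-\delta})$.

The step path built from $G$ is within $2\omega_j$ of $U$, where $\omega_j$ is the largest oscillation of $U$ over one step. The stochastic differential equation of $U$ and Doob's inequality give
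$$\mathbb E\omega_j^4\lesssim p_j\eta_j^2\lesssim\varepsilon_j^4.\tag{4.8}$$
Both estimates follow. □

**Lemma 8.** *For $C\in\mathcal Q_j$, let $G_j(C)$ be $\mathcal B_j$-measurable, with $0<G_j(C)\leqslant e^{Aj}$ and $\mathbb EG_j(C)\leqslant A$ for a constant $A$. Put*
$$\Theta(x)=\limsup_j\ j^{-2}\sum_{i\leqslant j}\log G_i(C_i(x)).$$
*Almost surely, $\Theta\leqslant m$ on $Q$, and $\dim\{\Theta>\theta\}\leqslant d(1-\theta/m)$ for $0<\theta<m$.*

*Proof of Lemma 8.* Let $\hat C$ be the parent of $C$. Set $M_0=1$ and
$$M_j(C)=\min\{M_{j-1}(\hat C)G_j(C),\ e^{2mj^2}\}.$$
As $\gamma<1$, (4.3) gives $\mathbb EM_j(C)\leqslant A\,\mathbb EM_{j-1}(\hat C)+O(1)$, so $\mathbb EM_j(C)\leqslant e^{O(j)}$. By (4.4),
$$\mathbb E\,\#\{C\in\mathcal Q_j:M_j(C)\geqslant e^{\theta j^2}\}\leqslant e^{(m-\theta)j^2+O(j)}.\tag{4.9}$$
Taking $\theta=2m$ shows that, almost surely, the truncation acts at finitely many levels only. Each $x$ with $\Theta(x)>\theta$ then lies in a cube counted in (4.9) for infinitely many $j$.

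For $\theta>m$ the bounds are summable, so there is no such $x$. For $\theta<m$ they are summable after multiplication by $r_j^v$, for any $v>d(1-\theta/m)$, which bounds the dimension. By monotonicity, it suffices to treat rational $\theta$. □

## 5 Proofs of the main results

Theorems 1 and 2 rest on an upper bound and a matching construction.

**Lemma 5.1.** *Almost surely, for every $x\in Q$, the sequence $(\Lambda_N(x))$ is tight and its limit points satisfy $\mathcal I\leqslant m$. For $0<\theta<m$, the set of $x\in Q$ having a limit point with $\mathcal I>\theta$ has dimension at most $d(1-\theta/m)$.*

*Proof of Lemma 5.1.* Let $V$ be one of the bounded Lipschitz functions of Lemma 4, and put
$$G_j(C)=\exp\int_0^{L_j}V(Y_j(s,x_C))\,ds .$$
This functional is $e^{O(j)}$ times a test function. Lemmas 4 and 7 give $\mathbb EG_j(C)=O(1)$, so Lemma 8 applies.

By Lemma 6,
$$\Big|\int_0^{L_j}V(\tau(j^2+s,x))\,ds-\log G_j(C_j(x))\Big|\lesssim\int_0^{L_j}\Big(\min\{1,j^2e^{-s}\}+\frac1j\Big)ds=o(j).$$
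In view of (4.7), $\Theta(x)=\limsup_N\int V\,d\Lambda_N(x)$.

With $V=V^{(l)}$, $l\in\mathbb N$, we get $\limsup_N\Lambda_N(x)(\{z^2\geqslant4l\})\leqslant(m+1/2)/l$, which is tightness. The supremum in Lemma 4 may be restricted to a countable family of functions $\psi$ that is dense in $C_c^1$. Taking $V=V_\psi$ for these $\psi$ gives the other two assertions. □

**Lemma 5.2.** *Almost surely, for all $-\infty\leqslant b<c\leqslant\infty$ and all $\mu$ with $\mu([b,c])=1$ and $\mathcal I(\mu)\leqslant m$, the set $E^*=Q\cap E(\mu)\cap E(b,c)$ is nonempty and $\dim E^*\geqslant d(1-\mathcal I(\mu)/m)$.*

*Proof of Lemma 5.2.* We select cubes block by block. An independent thinning will provide the dimension bound.

*Step 1: a growth estimate valid for all targets.* Fix a rational $\beta\in[0,m)$. Let $\chi_{j,C}$, $C\in\mathcal Q_j$, be independent Bernoulli variables with mean $e^{-2\beta j}$, independent of the data. Enumerate the targets. A *word* ending at $j$ is a sequence $(\mathbf t_{j_0},\dots,\mathbf t_j)$, with $1\leqslant j_0\leqslant j$, in which $\mathbf t_i$ is among the first $i$ targets. There are at most $j\cdot j!$ such words. Given one, put
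$$W_i(C)=\chi_{i,C}\,F_{\mathbf t_i,L_i}(Y_i(\cdot,x_C)),\qquad\pi_i(\mathbf t)=e^{-2\beta i}\,\mathbb EF_{\mathbf t,L_i}(U).$$
Let $\mathcal P_{j_0}=\mathcal Q_{j_0}$, and let $\mathcal P_{i+1}$ consist of the children of those $C\in\mathcal P_i$ for which $W_i(C)>0$.

We claim that there is an almost surely finite $J$ such that, for all $j\geqslant J$ and all words ending at $j$,
$$|\mathcal P_j|\geqslant e^{j^{3/2}}\quad\Longrightarrow\quad|\mathcal P_{j+1}|\geqslant(r_j/r_{j+1})^d\big(\pi_j(\mathbf t_j)-\varepsilon_j^{1/4}\big)|\mathcal P_j|.\tag{5.1}$$

Fix a word. Let $v_C=1/|\mathcal P_j|$ if $C\in\mathcal P_j$ and $|\mathcal P_j|\geqslant e^{j^{3/2}}$, and let $v_C=0$ otherwise. Put $\bar W_C=W_j(C)-\pi_j(\mathbf t_j)$. The $v_C$ depend only on the data up to $N_{j-1}$ and on the earlier thinning variables. We integrate out the thinning variables and apply (4.3), which gives
$$\mathbb E\Big(\sum_Cv_C\bar W_C\Big)^2=\sum_{C,C'}\mathbb E[v_Cv_{C'}]\,\mathbb E[\bar W_C\bar W_{C'}]+O\big(|\mathcal Q_j|^2e^{-2mj^2/\gamma}\big).$$
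The last term is $O(\varepsilon_j)$ because $\gamma<1$. By Lemma 7, the pairs with $\|x_C-x_{C'}\|\geqslant j^3h_{N_{j-1}}$ contribute $O(\varepsilon_j)$. Each $C$ belongs to $e^{O(j)}$ other pairs, so these contribute at most $e^{O(j)-j^{3/2}}=O(\varepsilon_j)$. The constants do not depend on the word.

Since $0\leqslant W_j\leqslant1$, Chebyshev's inequality shows that (5.1) fails with probability $O(\varepsilon_j^{1/2})$. The series $\sum_jj\cdot j!\,\varepsilon_j^{1/2}$ converges, and the claim follows.

By Fubini's theorem, for almost every sample and every rational $\beta\in[0,m)$, the index $J$ is finite for almost every thinning. Fix such a sample, for which Lemma 6 also holds. No further null set of samples will be removed.

*Step 2: choice of the targets.* Let $\mu$, $b$ and $c$ be given, and fix a rational $u\in(b,c)$. If $\mathcal I(\mu)<m$, take any rational $\beta\in[0,m-\mathcal I(\mu))$. If $\mathcal I(\mu)=m$, take $\beta=0$. There are targets $\mathbf t^{(l)}=(g_l,u,1/l)$ with
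$$g_l^2\Gamma\to\mu,\qquad\operatorname{supp}g_l\subset[b-1/l,c+1/l],\qquad\mathcal I(g_l^2\Gamma)<m-\beta.\tag{5.2}$$
In the first case this follows from Lemma 5(ii).

In the second case, let $\mu_l$ attain $\lambda(b-1/l,c+1/l)$. This number is $0$ if $(b,c)=\mathbb R$, and is less than $\lambda(b,c)\leqslant m$ otherwise. By convexity, $(1-1/l)\mu+\mu_l/l$ has $\mathcal I<m$, and we apply Lemma 5(ii) to it.

By (4.4), (5.2) and Lemma 5(i), there are integers $2\leqslant J_1<J_2<\cdots$ such that $\mathbf t^{(l)}$ is among the first $J_l$ targets and
$$(r_j/r_{j+1})^d\big(\pi_j(\mathbf t^{(l)})-\varepsilon_j^{1/4}\big)\geqslant e^{2\sqrt j}\qquad\text{for }j\geqslant J_l .$$
Set $\mathbf t_j=\mathbf t^{(l)}$ for $J_l\leqslant j<J_{l+1}$. Choose $j_0\geqslant J_1$ so large that $|\mathcal Q_{j_0}|\geqslant e^{j_0^{3/2}}$ and that $\{J\leqslant j_0\}$ has positive probability for the thinning.

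On this event, (5.1) and the inequality $j^{3/2}+2\sqrt j\geqslant(j+1)^{3/2}$ give $|\mathcal P_j|\geqslant e^{j^{3/2}}$ for all $j\geqslant j_0$. The unions of the cubes of $\mathcal P_j$ are then nested nonempty compact sets, so they have a common point $x$.

*Step 3: the point $x$ belongs to $E^*$.* For each $j\geqslant j_0$, it lies in a cube $C\in\mathcal Q_j$ with $W_j(C)>0$. Write $\hat y_j(s)=ue^{-s}+Y_j(s,x_C)$ and $e_j=\tau(j^2,x)-u$. By (4.5),
$$\tau(j^2+s,x)=\hat y_j(s)+e^{-s}e_j+O(1/j).$$
Take $s=L_j$. Since $e_j=O(j^2)$ and $\hat y_j(L_j)\to u$, we obtain $e_{j+1}\to0$. Hence $\sup_s|\tau(j^2+s,x)-\hat y_j(s)|\to0$.

By (5.2) and the definition of $\Delta$, the distance from $\tau(t,x)$ to $[b,c]$ tends to zero, and the normalized occupation measure of $\tau(\cdot,x)$ on block $j$ tends to $\mu$. Lemma 6 and (4.7) give $x\in E^*$.

*Step 4: dimension.* Let $\Pi$ be the set of points lying in a nested sequence of cubes $C_j\in\mathcal Q_j$, $j\geqslant j_0$, with all $\chi_{j,C_j}=1$. The set $E^*$ does not depend on the thinning, and we have shown that it meets $\Pi$ on an event of positive probability.

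A set of small diameter $r\in(r_{j+1},r_j]$ meets at most $3^d$ cubes of $\mathcal Q_j$. It therefore meets $\Pi$ with probability at most $e^{-\beta j^2+O(j)}$. By (4.4), this is $\lesssim r^v$ for each $0<v<\beta d/m$. Summing over a cover shows that $E^*$ cannot have zero $v$-dimensional Hausdorff measure. Thus $\dim E^*\geqslant\beta d/m$, and we let $\beta$ increase to $m-\mathcal I(\mu)$. □

*Proof of Theorem 1.* Apply Lemmas 5.1 and 5.2 to the countably many rational cubes contained in the open set $\mathcal D$, with $(b,c)=\mathbb R$. This gives (ii) and the first part of (i). If $\Lambda_N(x)$ does not tend to $\Gamma$, it has a limit point with $\mathcal I>0$. By Lemma 5.1, such points $x$ form a countable union of sets of dimension less than $d$, hence a Lebesgue null set. □

*Proof of Theorem 2.* If $x\in E(b,c)$, every limit point of $(\Lambda_N(x))$ is carried by $[b,c]$, so it satisfies $\mathcal I\geqslant\lambda(b,c)$. Lemma 5.1 gives the emptiness statement and the upper bound on the dimension. Lemma 5.2, applied to a law attaining $\lambda(b,c)$, gives density and the lower bound. The two displayed identities follow from the strict monotonicity of $\lambda$. □

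*Proof of Theorem 3.* We use the blocks and cubes of Section 4 with $\rho=1$, so that $m=2\gamma$. Write $n_k=n_{j,k}$, and consider the indices $k$ with $s_k\geqslant\sqrt j$. Let $Y'_{j,k}(x)$ be the part of the sum $T^{PR}_{n_k}(x)$ that comes from $n_1<i\leqslant n_k$. It is $\mathcal B_j$-measurable.

Apply Lemma 2 with $n=N_j$ and $h=h_i'=h_{n_k}$, to the sets $I=\{1,\dots,n_1\}$ and $I=\{1,\dots,n_k\}$. Almost surely, uniformly in $k$ and on $Q$, the omitted part is $O(j^2e^{-\sqrt j})$, and $T^{PR}_{n_k}$ has Lipschitz constant $O(j^2/h_{N_j})$. Hence
$$\sup_{x\in Q}\ \max_k\big|T^{PR}_{n_k}(x)-Y'_{j,k}(x_{C_j(x)})\big|\longrightarrow0.\tag{5.3}$$

Lemma 3 compares $Y_j'(x)$ with a centered Gaussian vector $G$ whose covariance is
$$\mathbb EG_kG_l=\varrho_{kl}\,\frac{\min\{n_k,n_l\}-n_1}{\sqrt{n_kn_l}}.$$
Here $(\varrho_{kl})$ is the Gram matrix of the unit vectors $(Rh_{n_k}^d)^{-1/2}K(\cdot/h_{n_k})$ of $L^2(\mathbb R^d)$. So $\varrho_{kl}\leqslant1$ and $\varrho_{kk}=1$.

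Let $B$ be a Brownian motion, and fix $z_m<u'<u$. Slepian's inequality, followed by the independence of $B(n_1)$ from the later increments, gives
$$\mathbb P\Big(\min_kG_k\geqslant u\Big)\leqslant\mathbb P\Big(\min_k\frac{B(n_k)-B(n_1)}{\sqrt{n_k}}\geqslant u\Big)\leqslant2\,\mathbb P\Big(\min_k\frac{B(n_k)}{\sqrt{n_k}}\geqslant u\Big).$$
The process $e^{-t}B(e^{2t})$ is stationary with generator $\mathcal L$. By the spectral theorem, it stays above $u'$ for a time $L$ with probability at most $e^{-\lambda(u',\infty)L}$. The times $\frac12\log n_k$ span an interval of length $2j-O(\sqrt j)$, with steps at most $2\eta_j$. As in (4.8), an oscillation of size $u-u'$ within some step has probability $O(\varepsilon_j)$.

Choose $m<\theta<\lambda(u',\infty)$, and let $F(y)=\min\{1,(\min_ky_k-u)_+\}$. We have shown that $\mathbb EF(Y_j'(x))\lesssim e^{-2\theta j}$. So Lemma 8 applies to
$$G_j(C)=1+e^{2\theta j}F(Y_j'(x_C)).$$
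If $\liminf_nT_n^{PR}(x)>u$, then (5.3) gives $\Theta(x)=\theta>m$, which Lemma 8 excludes. Letting $u$ decrease to $z_m$ along a sequence, and varying $Q$, proves the first inequality. The second follows by changing signs.

Finally, $K(v/h_{n+1})-K(v/h_n)=O(1/n)$ uniformly in $v$, so $T^{PR}_{n+1}(x)-T^{PR}_n(x)=O((nh_n^d)^{-1/2})$. If the third inequality failed, the sign of $T_n^{PR}(x)$ would eventually be constant, contradicting one of the first two. Also $z_{2\gamma}<z_2=1$. □

*Proof of Corollary 1.* By Taylor's formula,
$$\sqrt{nh_n^d}\,\big|\mathbb Ef_n^{HP}(x)-f(x)\big|\lesssim n^{-\rho/2}\sum_{i\leqslant n}i^{-\nu-2\gamma/d}\longrightarrow0 .$$
By Lemma 6, $T_n(x)=O(\log n)$ at every $x\in\mathcal D$. Hence the studentized error $\sqrt{nh_n^d}(f_n^{HP}(x)-f(x))/\hat\sigma_x$ equals $T_n(x)+o(1)$.

Moreover $T_{n+1}(x)-T_n(x)\to0$, because $S_{n+1}-S_n=O(n^{\gamma-\nu})=o(n^{\rho/2})$. Therefore
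$$\bigcup_{q'>q}E(q',\infty)\subset\mathcal M_q\subset E(q,\infty)\cup E(-\infty,-q).$$
The map $q\mapsto\lambda(q,\infty)=\lambda(-\infty,-q)$ is increasing and onto $(0,\infty)$, hence continuous. Theorem 2 gives the assertions on $\mathcal M_q$.

For $f_n^{PR}$, Theorem 3 provides at each $x$ a subsequence along which $|T_n^{PR}(x)|$ has a limit smaller than $1$. The bias and the studentization are negligible along it, so the interval contains $f(x)$ infinitely often. □
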